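# Decentralized Matrix Sensing from Independent Initializations: A Topological Limit on Equivariant Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of communication rounds needed to recover a $d\times d$ matrix of rank $r^\star$ over a network of $m$ agents. Each agent holds a Burer–Monteiro factor with $r=r^\star+k$ columns and initializes it independently, as in the algorithm of Maros and Scutari. We consider all algorithms that commute with sign changes of the columns. We require that every agent be accurate and that neighboring factors agree to a relative tolerance $\varepsilon\le 1/(2k+2)$.

On a $D$-dimensional torus of side $L$, this takes $\Omega(L)$ rounds if $k<D$, even when every agent knows the ground truth. If $k\ge D$, then $O(1/\varepsilon)$ rounds suffice. For large $\varepsilon m$, the worst case over all networks is $\Theta(m^{1/(k+1)}\varepsilon^{-k/(k+1)})$. Here $r$ and the condition number are fixed. The upper bounds assume $r\le d$, a known graph, unrestricted messages, and data that identify the matrix within a bounded number of hops.

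For the Maros–Scutari algorithm on suitable networks, we also bound from below the generalization error at an iterate or at its gossip average, for every stepsize, initialization size and measurement operator.

## 1 Introduction

Consider the recovery of $Z^\star=XX^\top$, where $X\in\mathbb R^{d\times r^\star}$ has rank $r^\star$, by $m$ agents on a connected undirected graph. Agent $i$ holds $n$ symmetric matrices $A_{is}$ and the labels $y_{is}=\langle A_{is},Z^\star\rangle$. The factorized formulation is

$$
\min_{U\in\mathbb R^{d\times r}}\ \frac1m\sum_{i=1}^m f_i(U),\qquad f_i(U)=\frac1{4n}\sum_{s=1}^n\big(y_{is}-\langle A_{is},UU^\top\rangle\big)^2 . \tag{1}
$$

Maros and Scutari [1] analyze the iteration

$$
U_i^{t+1/2}=\sum_j w_{ij}U_j^t,\qquad U_i^{t+1}=\sum_j w_{ij}\Big(U_j^{t+1/2}-\alpha\nabla f_j\big(U_j^{t+1/2}\big)\Big), \tag{2}
$$

started from independent Gaussian matrices $U_i^0$ of small size $\mu$. Under a restricted isometry property (RIP), they obtain an error polynomially small in $\mu$ after a number of iterations logarithmic in $1/\mu$. The result covers both $r=r^\star$ and $r>r^\star$.

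Their theorem needs $\rho=\|W-\mathbf 1\mathbf 1^\top/m\|$ to be polynomially small in $m$, where $W=(w_{ij})$. On a sparse graph, every iteration must therefore repeat the gossip step until the whole network has mixed.

There are two evident reasons for communication on this scale. The informative measurements may be far away, and the error in [1] includes the products $U_iU_j^\top$ of distant agents. Suppose we remove both: nearby data determine $Z^\star$, and distant agents are never compared. *Can the number of rounds then be independent of the network size?*

For equivariant methods that must bring neighboring factors into agreement, the answer depends on the number $k=r-r^\star$ of spare columns. The obstruction arises because a factor is determined only up to an orthogonal matrix, which distant regions choose independently.

### 1.1 Major contributions

- **A lower bound for a class of algorithms.** We treat every independently initialized algorithm that commutes with column sign changes. On a torus of dimension $D>k$, accuracy together with agreement between neighbors requires a number of rounds proportional to the side length (Theorem 1). No assumption is made on the data, the message size or the local computation.

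- **A sharp trade-off between columns and rounds.** For a known graph, unrestricted messages, $r\le d$ and locally identifying data, we construct algorithms in the same class that match our lower bounds (Theorem 2). The threshold on the torus is exactly $k=D$. The worst-case bound is tight in both $m$ and $\varepsilon$, with no logarithmic gap.

- **Limits on Algorithm (2).** For (2), no agreement requirement is needed if the error is measured at both $t$ and $t+1/2$ (Theorem 3). With isometric local measurements on tori of dimension $D>k$, the communication cost of [1] is optimal up to logarithms among plain-gossip runs with logarithmic total stepsize (Corollary 1).

### 1.2 Related works

- **Matrix sensing from small initialization.** The centralized theory is developed in [2, 3], and [1] extends it to networks. In [1], extra columns only add to the communication cost. In the class studied here, they reduce the number of rounds by polynomial factors.

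- **Network dependence in decentralized optimization.** The lower bounds of [4, 5] place different parts of the objective at distant agents. They give no information when all losses coincide. For homogeneous data, [6, 7] weaken or remove the dependence on the spectral gap. Our bounds apply to identical losses.

- **Landscapes over graphs.** Benign geometry for distributed matrix factorization is studied in [8]. For noiseless orthogonal synchronization, two spare columns eliminate spurious local minima on every connected graph [9]. Our results concern time, and no fixed number of spare columns removes the polynomial dependence on $m$.

- **Topological defects.** The mechanism is the one Kibble [10] proposed in cosmology: causally separated regions break a symmetry independently and leave defects between them. Quantitative versions typically postulate an interpolation rule between independent values [11]. For linear interpolation of $p+1$ symmetric vectors in $\mathbb R^p$, Wendel's formula [12] gives defect probability $2^{-p}$. Our Lemma 1 proves this lower bound for every local equivariant rule.

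- **Locality in distributed computing.** Linial and Saks [13] trade the number of blocks in a graph decomposition against their diameter, with lower bounds from the Sperner and Tucker lemmas. Assembling an impossible instance from locally legitimate pieces is used for coloring in [14]. Our gluing follows that logic, applied to the initializations. Our decomposition of general graphs is a discrete version of an argument of Papasoglu [15].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the spectral norm and set

$$
\sigma=\sigma_{r^\star}(X),\qquad \kappa=\|X\|/\sigma,\qquad k=r-r^\star\ge0,\qquad p=k+1 .
$$

The columns of $V\in\mathbb R^{d\times r^\star}$ form an orthonormal basis of the range of $X$. Distances are graph distances, $B(i,R)$ is the closed ball, and $\operatorname{diam}$ is the diameter. The torus $\mathbb T_L^D$, $L\ge3$, is $(\mathbb Z/L\mathbb Z)^D$ with nearest-neighbor edges. A *sign matrix* is an $r\times r$ diagonal matrix with diagonal entries $\pm1$.

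**Assumption 1.** The initial matrices $\xi_i=U_i^0$, called *seeds*, are independent. For every sign matrix $Q$, the matrix $\xi_iQ$ has the same law as $\xi_i$.

The Gaussian initialization of [1] satisfies this for every $\mu$.

**Definition 1.** An *$R$-round equivariant algorithm* outputs

$$
U_i=\Psi_i\big((\xi_j)_{j\in B(i,R)}\big)\in\mathbb R^{d\times r},
$$

where each $\Psi_i$ is measurable and $\Psi_i((\xi_jQ)_j)=\Psi_i((\xi_j)_j)\,Q$ for every sign matrix $Q$.

In the lower bounds, $\Psi_i$ may depend arbitrarily on the graph, on all measurements and on $Z^\star$. Additional randomness independent of the seeds, such as minibatches or link failures, is covered by conditioning on it.

Since $\nabla f_i(UQ)=\nabla f_i(U)Q$, the class contains (2). It also contains the usual gradient-tracking, momentum, Chebyshev-accelerated and local-step variants. It permits odd entrywise compression and preconditioning by $(U^\top U+\lambda I)^{-1}$.

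**Definition 2.** The output is an *$\varepsilon$-solution* if

$$
\|U_iU_i^\top-Z^\star\|\le\sigma^2/2\ \text{ for every agent } i,\qquad \|U_i-U_j\|\le\varepsilon\sigma\ \text{ for every edge }\{i,j\}.
$$

An algorithm *succeeds* if it outputs an $\varepsilon$-solution with probability at least $2/3$.

For the torus we use the abbreviation

$$
\pi(R)=\exp\Big(-2^{-p}\Big\lfloor\frac{L}{4R+2}\Big\rfloor^{D}\Big). \tag{3}
$$

If $D\ge p$ and $L\ge 8R+4$, then $\pi(R)\le 1/e$.

## 3 Main Results

**Theorem 1.** *Let Assumption 1 hold, let $0<\varepsilon\le1/(2p)$, and consider any $R$-round equivariant algorithm with any measurements.*

*(i) On $\mathbb T_L^D$ with $D>k$, and on the corresponding non-periodic grid, the probability of an $\varepsilon$-solution is at most $\pi(R)$. In particular, success requires $R>(L-4)/8$.*

*(ii) If $\varepsilon m\ge24^p$, there is a connected graph on $m$ agents, depending only on $m,k,\varepsilon$, on which success requires*

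$$
R\ \ge\ \frac1{70(k+1)}\;m^{\frac1{k+1}}\,\varepsilon^{-\frac k{k+1}} .
$$

*(iii) On every connected graph, success requires $2R+1>\min\{\operatorname{diam},1/(2\varepsilon)\}$. If $k=0$, it requires $2R+1>\operatorname{diam}$.*

For the converse, call the data *$h$-identifying* if, for every $i$, the matrix $Z^\star$ is the unique symmetric matrix of least rank consistent with the measurements in $B(i,h)$. A RIP of order $2r^\star$ on each such ball, with any constant below one, is sufficient. No single agent needs enough data to estimate $Z^\star$.

**Theorem 2.** *Let $r\le d$ and $0<\varepsilon\le1$. Suppose that the seeds have i.i.d. centered Gaussian entries, the data are $h$-identifying, messages are unrestricted, and the agents know the graph, $r^\star$ and $\kappa$. There is a $\max\{h,R\}$-round equivariant algorithm, in which each agent uses only the measurements within $h$ hops, that almost surely outputs an $\varepsilon$-solution with $U_iU_i^\top=Z^\star$ for all $i$. With $C=C(r,\kappa)$, one can take:*

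*(i) $R=\operatorname{diam}$ on every connected graph;*

*(ii) $R\le C\,m^{1/(k+1)}\varepsilon^{-k/(k+1)}$ on every connected graph, if $\varepsilon m\ge1$;*

*(iii) $R\le C/\varepsilon$ on $\mathbb T_L^D$ if $k\ge D$, and on every connected planar graph if $k\ge2$.*

For bounded $h$, fixed $r,\kappa,D$ and $\varepsilon\le1/(2p)$, the two theorems give the following round complexities.

| Network | Spare columns | Rounds |
|---|---|---|
| Any connected graph | $k=0$ | $\Theta(\operatorname{diam})$ |
| $\mathbb T_L^D$ | $k<D$ | $\Theta(L)$ |
| $\mathbb T_L^D$ | $k\ge D$ | $\Theta(\min\{L,1/\varepsilon\})$ |
| Worst graph on $m\ge24^p/\varepsilon$ agents | any $k$ | $\Theta(m^{1/(k+1)}\varepsilon^{-k/(k+1)})$ |

- **On overparametrization.** At a fixed tolerance, one additional column can change the complexity from polynomial to constant. One spare column leaves $\Omega(\sqrt m)$ rounds on the square grid. Two spare columns give $O(1)$ rounds on every planar network.

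- **On the scope.** Independence and equivariance are both needed. If the agents have identical losses and share one initial matrix, (2) reduces to centralized gradient descent. Methods that fix the orthogonal factor by a common convention fall outside Definition 1. Methods that realign factors before combining them need not satisfy Definition 2.

We now specialize to (2), with $W=W_0^K$ for a one-hop gossip matrix $W_0$ and an integer $K\ge1$. Computing $U^{t+1/2}$ takes $S=(2t+1)K$ rounds. Define the largest generalization error

$$
e_t=\max_{i}\ \max_{\tau\in\{t,\,t+1/2\}}\big\|U_i^\tau(U_i^\tau)^\top-Z^\star\big\| .
$$

The guarantee of [1] controls both values of $\tau$, because gossip does not increase the stacked Frobenius error used there.

**Theorem 3.** *Let Assumption 1 hold, and fix any measurements, $\alpha$, $K$ and $t$.*

*(i) For every $L\ge2p+1$ there are a connected graph on $m=L^p$ agents and a symmetric, stochastic, positive semidefinite $W_0$, both depending only on $L$ and $p$, such that*

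$$
\mathbb P\big(e_t<\sigma^2/33\big)\le\exp\Big(-2^{-p}\Big\lfloor\frac{L}{4pS+2}\Big\rfloor^{p}\Big).
$$

*(ii) On $\mathbb T_L^D$ with $D>k$, let $W_0$ have diagonal entries $1/2$ and edge weights $1/(4D)$. Then*

$$
\mathbb P\big(e_t\le\sigma^2/(64D^3)\big)\le\pi(S).
$$

*(iii) In the setting of (ii), suppose that each map $g_i(U)=U-\alpha\nabla f_i(U)$ is $\beta$-Lipschitz in Frobenius norm on $\mathcal B=\{U:\|U\|\le b\}$. For $\mu_0>0$, let $\mathcal G$ be the event that $\|\xi_i\|_F\le\mu_0$ and $U_i^{\tau+1/2}\in\mathcal B$ for all $i$ and all integers $0\le\tau<t$. Then*

$$
\mathbb P\big(\mathcal G\text{ and }e_t\le\sigma^2/(64D^3)\big)\le\pi\big(\lceil\sqrt{2SH_t}\,\rceil\big),\qquad H_t=\max\Big\{1,\ \ln\frac{2^{D+2}\mu_0\beta^t}{\sigma}\Big\}.
$$

**Corollary 1.** *In the setting of Theorem 3(ii), let $L\ge12$, $\alpha\|X\|^2\le1/3$, and $f_i(U)=\frac14\|UU^\top-Z^\star\|_F^2$ for every $i$. Suppose that $\max_i\|\xi_i\|_F\le\|X\|$ with probability at least $0.9$. If $e_t\le\sigma^2/(64D^3)$ with probability at least $2/3$, then*

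$$
S\ \ge\ \frac{(L-12)^2}{128\,\big(\alpha\|X\|^2t+\ln(2^{D+2}\kappa)\big)} .
$$

- **On the communication cost in [1].** Fix $d,r,\kappa$ and $D>k$, and take $\mu$ polynomially small in $m$. The spectral gap of $W_0$ is of order $L^{-2}$. The tuning of [1] therefore uses $K=O(L^2\log m)$ and $t=O(\log m)$, for a total of $O(L^2\log^2m)$ rounds. Under Corollary 1, every tuning with $\alpha\|X\|^2t=O(\log m)$ needs $\Omega(L^2/\log m)$ rounds. This holds although each agent could have solved the problem alone.

- **On the number of columns.** Suppose (2) reaches $e_t<\sigma^2/33$ with probability $2/3$, using $S$ rounds, on every network with at most $m$ agents. Theorem 3(i) forces $m^{1/p}\le8pS+5$. Polylogarithmic $S$ thus requires $r-r^\star=\Omega(\log m/\log\log m)$. We do not claim that (2) attains the upper bounds of Theorem 2.

### 3.1 Sketch of the proof

Take a $p$-dimensional box whose opposite faces are more than $2R$ apart. We divide the agents into $p+1$ groups, each out of reach of one part of the boundary. Flipping $p$ columns of the seeds, group by group, gives $2^{p+1}$ executions with the same law.

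By locality, these executions agree along the appropriate faces, so the copies of the box glue into a $p$-sphere. By equivariance, antipodal points carry outputs related by the column flip. A characteristic class then forces a rank drop in some execution.

Conversely, the space of exact factors is $(k-1)$-connected. Independent choices can therefore be interpolated whenever at most $k+1$ regions meet.

## A Proof of Theorem 1

The proof has three steps. Step 1 finds a rank drop in one box. Step 2 places many independent boxes in a torus. Step 3 shows that a rank drop excludes an $\varepsilon$-solution.

### A.1 Step 1: A rank drop in one box

An *$R$-box* is a map $\iota:\{0,\dots,\ell\}^p\to[m]$ such that, for each $a\in[p]$, the images of $\{x_a=0\}$ and $\{x_a=\ell\}$ are more than $2R$ apart. A *cell* is the image of the $2^p$ corners of a unit cube. It is *singular* if some convex combination of the matrices $V^\top U_i$, over its agents $i$, has rank less than $r^\star$.

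**Lemma 1.** *Under Assumption 1, for every $R$-round equivariant algorithm, each $R$-box contains a singular cell with probability at least $2^{-p}$.*

*Proof.* Define subsets of $[0,\ell]^p$ by

$$
F_a=\{x_a=0\}\quad(a\in[p]),\qquad F_0=\{\max_a x_a=\ell\},
$$

and write $\iota(F_a)$ for the image of the integer points of $F_a$.

Every agent $v$ is farther than $R$ from at least one of these $p+1$ images. Indeed, if $v$ is within $R$ of $\iota(F_0)$, it is within $R$ of the image of some face $\{x_a=\ell\}$. It is then farther than $R$ from $\iota(F_a)$. Fix $c(v)\in\{0,\dots,p\}$ with $\operatorname{dist}(v,\iota(F_{c(v)}))>R$.

*The executions.* Let $\Theta=\operatorname{diag}(-I_p,I_{r^\star-1})$, a sign matrix of size $r$. For $\eta=(\eta_0,\dots,\eta_p)\in\{0,1\}^{p+1}$, set

$$
\xi_v^\eta=\xi_v\Theta^{\eta_{c(v)}}.
$$

By Assumption 1, each family $\xi^\eta$ has the same law as $\xi$.

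Fix a realization of $\xi$. Put $M^\eta(x)=V^\top U_{\iota(x)}(\xi^\eta)$ at integer points, and extend multilinearly over each unit cube. The maps $M^\eta:[0,\ell]^p\to\mathbb R^{r^\star\times r}$ are continuous and satisfy:

- **(a)** If $\eta$ and $\eta'$ differ only in coordinate $a$, then $M^\eta=M^{\eta'}$ on $F_a$. This holds because all altered seeds are farther than $R$ from $\iota(F_a)$.
- **(b)** $M^{\mathbf 1-\eta}=M^\eta\Theta$, by equivariance.

*The gluing.* Consider

$$
\Sigma=\Big\{y\in\mathbb R^{p+1}:\ |y_0|+\max_{a\in[p]}|y_a|=\ell\Big\}.
$$

Radial projection identifies $\Sigma$ with the $p$-sphere and preserves antipodes. On the closed orthant where $(-1)^{\eta_a}y_a\ge0$ for all $a$, define

$$
M(y)=M^\eta(|y_1|,\dots,|y_p|).
$$

For every $a\in\{0,\dots,p\}$, the condition $y_a=0$ implies $(|y_1|,\dots,|y_p|)\in F_a$. Applying (a) one coordinate at a time shows that the definitions agree wherever orthants meet. Hence $M$ is continuous on $\Sigma$, and (b) gives

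$$
M(-y)=M(y)\Theta . \tag{4}
$$

*The obstruction.* We use the following facts about Stiefel–Whitney classes [16, §4]. A rank-$r$ real vector bundle over $\mathbb{RP}^p$ with $r^\star$ everywhere independent sections has $w_{r-r^\star+1}=0$. The total class is multiplicative under direct sums. The tautological line bundle $\gamma$ has total class $1+u$, where $u^p\ne0$ in $H^p(\mathbb{RP}^p;\mathbb Z/2)$.

By (4), the rows of $M$ are sections of the bundle

$$
E=(\Sigma\times\mathbb R^r)\big/\big((y,z)\sim(-y,z\Theta)\big).
$$

This bundle is the sum of $p$ copies of $\gamma$ and $r^\star-1$ trivial line bundles. Thus $w_p(E)=u^p\neq0$. Since $p=r-r^\star+1$, the rows of $M$ are dependent somewhere.

For every realization of $\xi$, therefore, some execution $\eta$ has a singular cell. By (b), so does the execution $\mathbf 1-\eta$. All $2^{p+1}$ executions have the same law, so taking expectations gives

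$$
2^{p+1}\,\mathbb P(\text{there is a singular cell})\ge2. \qquad\square
$$

### A.2 Step 2: Independent boxes

Boxes whose images are more than $2R$ apart depend on disjoint sets of seeds. For $N$ such $R$-boxes, Lemma 1 gives

$$
\mathbb P(\text{no singular cell})\le(1-2^{-p})^N\le\exp(-2^{-p}N). \tag{5}
$$

For $D\ge p$ and $q=\lfloor L/(2\ell)\rfloor$, we use the $q^D$ maps

$$
\iota_z(x)=2\ell z+(x,0)\in(\mathbb Z/L\mathbb Z)^D,\qquad z\in\{0,\dots,q-1\}^D. \tag{6}
$$

Two points on opposite faces of one box, or in different boxes, have cyclic distance at least $\ell$ in some coordinate.

### A.3 Step 3: From singular cells to failure

By Weyl's inequality, every agent $i$ of a singular cell $\mathcal C$ satisfies

$$
\sigma^2-\|U_iU_i^\top-Z^\star\|\ \le\ \sigma_{r^\star}(V^\top U_i)^2\ \le\ \max_{j\in\mathcal C}\|U_i-U_j\|^2 . \tag{7}
$$

An $\varepsilon$-solution therefore has no singular cell of graph diameter at most $1/(2\varepsilon)$, since (7) would give $\sigma^2/2\le\sigma^2/4$.

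**(i)** Use (6) with $\ell=2R+1$. On both the torus and the grid, these are $R$-boxes more than $2R$ apart. Their cells have diameter at most $p\le1/(2\varepsilon)$. The claim follows from (5).

**(ii)** Set

$$
s=\lfloor1/(2p\varepsilon)\rfloor\ge 1/(4p\varepsilon),\qquad L=\lfloor(\varepsilon m)^{1/p}\rfloor\ge24.
$$

Replace each edge of $\mathbb T_L^p$ by a path of length $s$. This uses at most $psL^p\le m$ agents. Attach the remaining agents as a pendant path. Distances between the original vertices are multiplied by $s$.

Use (6) on the original vertices, with $\ell=2\lceil R/s\rceil+1$. These are $R$-boxes more than $2R$ apart, and their cells have diameter at most $ps\le1/(2\varepsilon)$. If $L\ge4\ell$, there are at least $2^p$ boxes, and (5) bounds the probability of an $\varepsilon$-solution by $1/e$. Success thus requires $8\lceil R/s\rceil+4>L$, whence

$$
R>\frac{s(L-12)}8\ge\frac{sL}{16}\ge\frac{(\varepsilon m)^{1/p}}{70\,p\,\varepsilon}.
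$$

The last inequality uses $L\ge\frac{24}{25}(\varepsilon m)^{1/p}$.

**(iii)** Suppose that $2R+1\le\operatorname{diam}$, and choose $i,j$ at distance $2R+1$.

If $k=0$, a shortest path from $i$ to $j$ is an $R$-box whose cells are edges. Lemma 1 and (7) give failure with probability at least $1/2$.

For general $k$, negating the seeds in $B(j,R)$ shows that $(U_i,U_j)$ and $(U_i,-U_j)$ have the same law. The events $\|U_i-U_j\|<\|U_i\|$ and $\|U_i+U_j\|<\|U_i\|$ are disjoint, so each has probability at most $1/2$. If also $2R+1\le1/(2\varepsilon)$, every $\varepsilon$-solution lies in the first event, because

$$
\|U_i-U_j\|\le\sigma/2<\sigma/\sqrt2\le\|U_i\|. \qquad\square
$$

## B Proof of Theorem 2

We partition the network into clusters, let each cluster choose an orthogonal matrix, and interpolate. The two supporting lemmas are proved in Appendix D.

### B.1 Step 1: Decomposing the network

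For an integer $s\ge1$, an *$(s,\varrho)$-decomposition* is a partition of the agents into clusters, each given a color in $\{0,\dots,k\}$, such that:

- distinct clusters of the same color are more than $2s$ apart;
- each cluster lies in a ball of radius $\varrho$, whose center is called its *leader*.

**Lemma 2.** *An $(s,\varrho)$-decomposition exists with:*

*(a) $\varrho\le14ps(m/s)^{1/p}$ on every connected graph, if $s\le m$;*

*(b) $\varrho\le4D^2s$ on $\mathbb T_L^D$, if $k\ge D$;*

*(c) $\varrho\le C_0s$ on every connected planar graph, if $k\ge2$, where $C_0$ is absolute.*

### B.2 Step 2: Interpolating between clusters

Let $\mathbb V=\{O\in\mathbb R^{r^\star\times r}:OO^\top=I\}$. Let $\Delta^j$ be the probability simplex in $\mathbb R^{j+1}$, with the $\ell_1$ metric.

**Lemma 3.** *There are $\Lambda=\Lambda(r)\ge1$ and a measurable map $\Phi:O(r)^{k+1}\times\Delta^k\to\mathbb V$ such that:*

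*(a) $\Phi(Q_0,\dots,Q_k;\lambda)$ is $\Lambda$-Lipschitz in $\lambda$;*

*(b) its value does not depend on $Q_c$ when $\lambda_c=0$;*

*(c) $\Phi(Q_0Q,\dots,Q_kQ;\lambda)=\Phi(Q_0,\dots,Q_k;\lambda)\,Q$ for all $Q\in O(r)$.*

### B.3 Step 3: The algorithm

Each agent recovers $Z^\star$ from the measurements within $h$ hops. Using a common deterministic rule, it computes $X'\in\mathbb R^{d\times r^\star}$ with $X'X'^\top=Z^\star$.

For a seed $\xi$ with top $r\times r$ block $T$, define its *frame* $Q(\xi)=(TT^\top)^{-1/2}T$. Then $Q(\xi Q')=Q(\xi)Q'$ for $Q'\in O(r)$. An agent that needs the frame of a singular block outputs zero. This has probability zero and preserves equivariance.

For (i), every agent outputs $X'$ times the first $r^\star$ rows of $Q(\xi_1)$.

For (ii) and (iii), set $s=\lceil2\Lambda p\kappa/\varepsilon\rceil$ and fix an $(s,\varrho)$-decomposition. Let $P_c$ be the set of agents of color $c$, and define

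$$
a_c(i)=\big(s-\operatorname{dist}(i,P_c)\big)_+,\qquad \lambda(i)=a(i)/\|a(i)\|_1,
$$

with $a_c=0$ if $P_c$ is empty. Since $i$ has a color, $\|a(i)\|_1\ge s$.

If $a_c(i)>0$, exactly one cluster of color $c$ is at distance less than $s$ from $i$. Let $Q_c(i)$ be the frame of its leader. Agent $i$ outputs

$$
U_i=X'\,\Phi\big(Q_0(i),\dots,Q_k(i);\lambda(i)\big).
$$

Frames with zero weight are irrelevant by Lemma 3(b). The rule uses only seeds within $\varrho+s$ hops, is equivariant by Lemma 3(c), and gives $U_iU_i^\top=Z^\star$.

Let $i,j$ be neighbors. If $a_c(i)$ and $a_c(j)$ are both positive, the corresponding clusters are at most $2s-1$ apart, so they coincide. Both outputs can therefore be written with the same tuple of frames. Moreover,

$$
\|\lambda(i)-\lambda(j)\|_1\le\frac{2\|a(i)-a(j)\|_1}{\|a(i)\|_1}\le\frac{2p}{s}.
$$

It follows that $\|U_i-U_j\|\le\kappa\sigma\cdot2\Lambda p/s\le\varepsilon\sigma$.

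Lemma 2 now gives (iii), and gives (ii) when $s\le m$. If $s>m$, then $\operatorname{diam}<s\le C/\varepsilon$, and (ii) follows from (i) and $\varepsilon m\ge1$. $\square$

## C Proofs of Theorem 3 and Corollary 1

Write $Y_i=U_i^{t+1/2}$. The family $(Y_i)$ is the output of an $S$-round equivariant algorithm.

### C.1 Step 1: Accuracy forces agreement

Define the overlap $\omega_{ij}=\sum_l\min\{(W_0)_{il},(W_0)_{jl}\}$. We claim that

$$
\omega_{ij}\,\|Y_i-Y_j\|^2\le8e_t . \tag{8}
$$

Since $Y_i=\sum_lw_{il}U_l^t$,

$$
\sum_lw_{il}(U_l^t-Y_i)(U_l^t-Y_i)^\top=\sum_lw_{il}U_l^t(U_l^t)^\top-Y_iY_i^\top\preceq2e_tI .
$$

For every unit vector $v$ and every $l$,

$$
\|v^\top(Y_i-Y_j)\|^2\le2\|v^\top(U_l^t-Y_i)\|^2+2\|v^\top(U_l^t-Y_j)\|^2.
$$

Multiply by $\min\{w_{il},w_{jl}\}$ and sum over $l$. The right side is then at most $8e_t$. Applying a stochastic matrix cannot decrease the overlap of two distributions, so $\sum_l\min\{w_{il},w_{jl}\}\ge\omega_{ij}$. This proves (8).

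### C.2 Step 2: Parts (i) and (ii)

**(i)** Join two points of $(\mathbb Z/L\mathbb Z)^p$ when their cyclic $\ell_\infty$ distance is at most $p$. Let $W_0=(I+A)/2$, where $A$ averages uniformly over the closed neighborhood. This matrix is symmetric, stochastic and positive semidefinite.

The maps (6) with $\ell=2pS+1$ are $S$-boxes more than $2S$ apart. Any two agents of one cell satisfy

$$
\omega_{ij}\ge\frac12\Big(\frac{2p}{2p+1}\Big)^p\ge\frac14 .
$$

If a cell is singular for $Y$, then (7) and (8) give $\sigma^2-e_t\le32e_t$. The claim follows from (5).

**(ii)** On the torus, neighbors have $\omega_{ij}\ge1/(2D)$. If $e_t\le\sigma^2/(64D^3)$, then (8) gives $\|Y_i-Y_j\|\le\sigma/(2D)$ on every edge. Cells have diameter at most $p\le D$. For any two agents $i,j$ of a cell, we obtain

$$
\|Y_i-Y_j\|\le\sigma/2,\qquad \sigma_{r^\star}(V^\top Y_i)\ge\sqrt{\sigma^2-e_t}>3\sigma/4 . \tag{9}
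$$

No cell is then singular. Apply (5) and (6) with $\ell=2S+1$.

### C.3 Step 3: Diffusive locality

Modify (2) in two ways. Project each seed onto the Frobenius ball of radius $\mu_0$, and replace $g_i$ by $g_i\circ\Pi$, where $\Pi$ is the Frobenius projection onto $\mathcal B$. The modified recursion is equivariant and coincides with (2) on $\mathcal G$. Its local maps are globally $\beta$-Lipschitz.

Set $R=\lceil\sqrt{2SH_t}\,\rceil$. Let $\widetilde Y_i$ be the value of the modified recursion at agent $i$ and time $t+1/2$, when all seeds outside $B(i,R)$ are replaced by zero. Then $(\widetilde Y_i)$ is the output of an $R$-round equivariant algorithm in the sense of Definition 1.

For two runs of the modified recursion, let $\delta^\tau\in\mathbb R^m$ list the Frobenius distances between their iterates. Since $W$ is nonnegative, $\delta^{\tau+1}\le\beta W^2\delta^\tau$ entrywise. Hence, on $\mathcal G$,

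$$
\|Y_i-\widetilde Y_i\|_F\le\mu_0\beta^t\sum_{j\notin B(i,R)}(W_0^S)_{ij}\le\mu_0\beta^t\,2^De^{-R^2/(2S)}\le\sigma/4 . \tag{10}
$$

For the middle inequality, lift the lazy random walk to $\mathbb Z^D$. The $\ell_1$ norm of its displacement is the largest of its inner products with the $2^D$ sign vectors. Each inner product is a sum of $S$ independent centered variables in $[-1,1]$, so Hoeffding's inequality applies.

Suppose that $\mathcal G$ holds and $e_t\le\sigma^2/(64D^3)$. By (9) and (10), every convex combination of the $V^\top\widetilde Y_j$ over a cell is within $3\sigma/4$ of $V^\top Y_i$, for any agent $i$ of that cell. By (9), it has full rank. Thus $\widetilde Y$ has no singular cell, and (5) with $\ell=2R+1$ proves (iii). $\square$

### C.4 Proof of Corollary 1

Take $b=\mu_0=\|X\|$. Here

$$
g_i(U)=(U-\alpha UU^\top U)+\alpha Z^\star U .
$$

The function $x-\alpha x^3$ is increasing on $[0,b]$. For $U\in\mathcal B$, this gives $\|g_i(U)\|\le b-\alpha b^3+\alpha b^3=b$. Gossip also preserves $\mathcal B$, so $\mathbb P(\mathcal G)\ge0.9$.

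The function $\frac14\|UU^\top\|_F^2$ is convex, has gradient $UU^\top U$, and has Hessian norm at most $3b^2\le 1/\alpha$ on $\mathcal B$. The first part of $g_i$ is therefore nonexpansive there, and we may take $\beta=1+\alpha b^2$. Consequently,

$$
H_t\le\alpha\|X\|^2t+\ln(2^{D+2}\kappa).
$$

The event in Theorem 3(iii) has probability at least $2/3-0.1>1/e$. This forces $8\lceil\sqrt{2SH_t}\,\rceil+4>L$, and hence $2SH_t\ge(L-12)^2/64$. $\square$

## D Proofs of the Intermediate Results in Appendix B

### D.1 Proof of Lemma 2

**(a)** We adapt the minimal-separator argument of [15]. Let $N_0$ be a maximal set of agents at pairwise distances greater than $2s$. The radius-$s$ balls around its points are disjoint, and each has at least $s$ agents. Thus $|N_0|\le m/s$. By maximality, every agent is within $2s$ of $N_0$.

Set

$$
g=6s,\qquad q=\lfloor(m/s)^{1/p}\rfloor+1,\qquad \varrho_0=pqg.
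$$

Call a set *scattered* if it splits into parts that are pairwise more than $g$ apart, each contained in a ball of radius $\varrho_0$. For $c=0,\dots,p-1$, choose $N_{c+1}\subseteq N_c$ of least cardinality such that $N_c\setminus N_{c+1}$ is scattered.

Fix an agent $x$ and a radius $0\le u\le\varrho_0$. Remove from $N_{c+1}$ its points in $B(x,u)$, and add all points of $N_c$ in $B(x,u+g)\setminus B(x,u)$. The complement in $N_c$ now consists of $N_c\cap B(x,u)$ and a subset of the old complement lying more than $g$ away from it. It is therefore still scattered. Minimality gives

$$
|N_{c+1}\cap B(x,u)|\le\big|N_c\cap\big(B(x,u+g)\setminus B(x,u)\big)\big| .
$$

Summing over the radii $u,u+g,\dots,u+(q-1)g$ yields

$$
q\,|N_{c+1}\cap B(x,u)|\le|N_c\cap B(x,u+qg)|\qquad\text{whenever }u+qg\le\varrho_0 .
$$

Applying this $p$ times gives $q^p|N_p\cap\{x\}|\le|N_0|<q^p$. Hence $N_p$ is empty.

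Give color $c$ to the parts of $N_c\setminus N_{c+1}$, and assign each agent to the part containing a nearest point of $N_0$. Clusters of one color are more than $g-4s=2s$ apart. Each lies in a ball of radius $\varrho_0+2s\le14ps(m/s)^{1/p}$.

**(b)** If $L<2s(D+1)$, use a single cluster. Otherwise divide the cycle $\mathbb Z/L\mathbb Z$ into $(D+1)\lfloor L/(2s(D+1))\rfloor$ consecutive arcs, each with between $2s$ and $4s$ points. Label the arcs cyclically by $0,\dots,D$.

The $D$ coordinates of an agent miss at least one label. Use the least such label $c$ as its color. Deleting the arcs labeled $c$ leaves intervals with at most $4Ds$ points. Group the agents of color $c$ by the product of intervals that contains them. These clusters have diameter at most $4D^2s$. Passing between two of them requires crossing a deleted arc in some coordinate, so they are more than $2s$ apart.

**(c)** Planar graphs have Assouad–Nagata dimension at most two [18]. Precisely, there is an absolute $C_1$ such that, for every $g\ge1$, the vertices of a planar graph are covered by three families of sets of diameter at most $C_1g$, with distinct sets of one family more than $g$ apart. All distances are measured in the whole graph. Take $g=2s$ and shrink the sets to a partition. $\square$

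### D.2 Proof of Lemma 3

We construct maps $\Phi_j:O(r)^{j+1}\times\Delta^j\to\mathbb V$ for $j=0,\dots,k$. Each will be measurable, equivariant and uniformly Lipschitz in $\lambda$. On the facet $\{\lambda_c=0\}$, the map $\Phi_j$ will equal $\Phi_{j-1}$ with $Q_c$ and $\lambda_c$ deleted. Then $\Phi=\Phi_k$ satisfies (a)–(c).

Let $\Phi_0(Q_0)$ be the first $r^\star$ rows of $Q_0$. Suppose $1\le j\le k$, and first consider tuples with $Q_0=I$. By induction, the prescriptions on the facets agree on their intersections. They define a map $\phi:\partial\Delta^j\to\mathbb V$.

As the tuple varies, these maps have a common Lipschitz bound. For $j=1$, this holds because $\mathbb V$ is bounded. For $j\ge2$, it holds because the path metric on $\partial\Delta^j$ is equivalent to the ambient metric. By the Arzelà–Ascoli theorem, the family contains a finite $1/4$-net $\phi_1,\dots,\phi_N$ in the supremum of the spectral norm.

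The Stiefel manifold $\mathbb V$ is $(k-1)$-connected [17, Example 4.53]. Since $j\le k$, each $\phi_a$ extends to a continuous map $\Delta^j\to\mathbb V$. Choose a matrix-valued polynomial $P_a$ within $1/4$ of this extension.

Given $\phi$, take the first $a$ with $\|\phi-\phi_a\|_\infty\le1/4$. This choice is measurable in the tuple. With $\bar\lambda$ the barycenter, write $\lambda=\bar\lambda+\tau(\lambda'-\bar\lambda)$, where $\lambda'\in\partial\Delta^j$ and $\tau\in[0,1]$. Set

$$
G(\lambda)=P_a(\lambda)+\tau\big(\phi(\lambda')-P_a(\lambda')\big).
$$

The map $G$ equals $\phi$ on the boundary. Its Lipschitz constant is bounded uniformly over tuples, because there are finitely many $P_a$ and the second term is the radial extension of a uniformly bounded, uniformly Lipschitz map.

The second term has norm at most $1/2$. Hence $G(\lambda)$ is within $3/4$ of $\mathbb V$, and its $r^\star$ singular values lie in $[1/4,7/4]$. The map $G\mapsto(GG^\top)^{-1/2}G$ has bounded derivative on such matrices and fixes $\mathbb V$. We can therefore define

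$$
\Phi_j(I,Q_1,\dots,Q_j;\lambda)=\big(G(\lambda)G(\lambda)^\top\big)^{-1/2}G(\lambda).
$$

For a general tuple, set

$$
\Phi_j(Q_0,\dots,Q_j;\lambda)=\Phi_j(I,Q_1Q_0^\top,\dots,Q_jQ_0^\top;\lambda)\,Q_0 .
$$

This map is equivariant and has the same Lipschitz bound. It has the prescribed values on the facets because $\Phi_{j-1}$ is equivariant. This completes the induction. Taking the largest Lipschitz bound over $1\le r^\star\le r$ gives $\Lambda=\Lambda(r)$. $\square$
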